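# The Exact Worst-Case Value of Foresight in Electric Vehicle Charging Under Budgeted Forecast Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the charging of a known fleet of electric vehicles (EVs) with arbitrary rate limits and deadlines when the base demand is revealed one slot at a time. The forecast errors, each normalized by its maximum size, sum to at most an integer budget $\Gamma$. We show that the worst-case value of knowing the future is governed by one parameter $\kappa$ of the fleet. For chargers of constant rating, $\kappa=1$ if all EVs are plugged in at the start, and $\kappa\le2$ if all charging windows share a slot. Any capacity limit that a clairvoyant scheduler can respect under budget $\kappa\Gamma$ can be respected in real time under budget $\Gamma$, and this fails for $\kappa\Gamma-1$. For $\kappa=1$, one real-time policy matches the clairvoyant worst case for the peak and, simultaneously, for the energy above every level. The policies are computable in polynomial time. For plugged-in fleets, they need one round of aggregated messages per slot. For the quadratic cost we obtain an upper bound only, and show that the exact statement is false.**

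***Index Terms*—Electric vehicle charging; valley filling; multistage robust optimization; submodular functions.**

## NOTATION

| | |
|---|---|
| $t$, $n$ | slot $t\in\mathcal T:=\{1,\dots,T\}$, EV $n\in\mathcal N:=\{1,\dots,N\}$ |
| $\mathcal T_t$ | slots after $t$, i.e., $\{t+1,\dots,T\}$ |
| $r_n$, $\bar r_n$, $R_n$ | charging profile, rate limit and energy request of EV $n$ |
| $z$, $Z$ | normalized forecast error, and the set of its possible values |
| $D_z$, $x$ | base demand, total demand |
| $C$, $Y_z$ | capacity, headroom $C-D_z$ |
| $y(A)$ | $\sum_{i\in A}y_i$, for a vector $y$ indexed by slots or by EVs |
| $\bar r_J(S)$ | $\sum_{n\in J}\sum_{t\in S}\bar r_n(t)$ |
| $\preceq$, $a^+$ | componentwise order, $\max\{a,0\}$ |

## I. INTRODUCTION

EV charging can be shifted over many hours, so it can be used to flatten electricity demand. Gan, Topcu and Low [1] showed that every fleet, however heterogeneous, has a charging profile that is optimal for all strictly convex costs at once, and they computed it by a decentralized protocol. Their guarantees need an exact forecast of the base demand. They also proposed a real-time variant, whose analysis they left open. In operation, a utility needs to know how much of the offline performance it can guarantee without seeing the future.

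Work on real-time charging is of three kinds. Stochastic analyses such as [2] evaluate repeated re-planning, assuming that a flat plan remains feasible at every step. Competitive analyses [3]–[5] allow unknown arrivals, and lose a multiplicative factor or use extra capacity. Robust analyses ask for a policy that succeeds on every trajectory in an uncertainty set. This paper is of the third kind.

The basic result there is negative. With rate limits and unequal deadlines, no causal policy succeeds on all supply trajectories that are feasible offline [6]; see [7] for the analogue in processor scheduling. The obstacle disappears without rate limits [8] or with a common charging window [9], and a single battery is treated in [10]. For identical EVs with periodic arrivals, [11] gives necessary conditions and sufficient conditions for emulating a battery, which do not match in general. The gap between causal and clairvoyant control is called the price of causality in [12]. Because of this gap, a robust model that checks each scenario separately can approve a plan that cannot be executed [13].

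We determine the gap for heterogeneous fleets under the budgeted uncertainty sets of Bertsimas and Sim [14].

First, for plugged-in fleets there is no gap: if each scenario can be served separately, then one causal policy serves them all (Theorem 1). The error sizes may vary arbitrarily over time, and the budgets may be nested.

Second, for arbitrary known fleets the price of causality is at most a combinatorial parameter $\kappa$, whether it is paid in the number of errors or in their size. The bound is exact for every $\kappa$ and every budget (Theorem 2).

Third, we prove a real-time counterpart of the cost independence in [1]. For $\kappa=1$, a single causal policy attains the clairvoyant worst-case energy above every level (Theorem 3).

Finally, we give polynomial-time algorithms, including a one-round protocol for plugged-in fleets (Theorems 4 and 5).

To our knowledge, no such equivalence was known for fleets with both rate limits and unequal deadlines. The main new step is Lemma 2: the energy deliverable to a group of EVs remains submodular after it is minimized over scenarios. It is combined with the classical flow formulation of scheduling [15] and the greedy property of polymatroids [16].

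Section II states the model, and Section III proves the main results. Section IV gives the algorithms. Section V examines three small instances, and Section VI discusses extensions.

## II. PROBLEM FORMULATION

We use the fleet model of [1]. The limits $\bar r_n\succeq0$ and requests $R_n\ge0$ are known at the start. A charging profile $r=(r_1,\dots,r_N)$ is *feasible* if
$$0\preceq r_n\preceq\bar r_n,\qquad r_n(\mathcal T)=R_n,\qquad n\in\mathcal N.$$
The set $\mathcal F$ of feasible profiles is assumed non-empty. We call EV $n$ *standard* if $\bar r_n$ equals a constant $w_n>0$ on an interval, its window, and is zero elsewhere.

Given a forecast $\hat D$ and error sizes $\delta\succeq0$, the base demand and total demand are
$$D_z(t)=\hat D(t)+\delta(t)z(t),\qquad x(t)=D_z(t)+\sum_n r_n(t).$$
The utility observes $z(t)$ at the start of slot $t$.

*Definition 1:* Let $\mathcal L$ be a laminar family of sets of slots, i.e., any two members are disjoint or nested. A *budget set* is a non-empty set
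$$Z=\{z\in\{0,1\}^T:\ a_I\le z(I)\le b_I\text{ for all }I\in\mathcal L\}$$
with integers $a_I,b_I$. Its *relaxation* $\bar Z$ is obtained by allowing $z\in[0,1]^T$.

The main example is $Z_\Gamma:=\{z\in\{0,1\}^T: z(\mathcal T)\le\Gamma\}$, whose relaxation is the one-sided form of the set in [14]. Hourly budgets within a nightly budget, and bounds on every cumulative sum $z(1)+\dots+z(t)$, are also covered.

*Definition 2:* A *policy* assigns a profile in $\mathcal F$ to each scenario $z$. It is *causal* if its rates in slot $t$ depend only on $z(1),\dots,z(t)$. On a given set of scenarios, a capacity $C\in\mathbb R^T$ is

1) *attainable with foresight* if some policy has $x\preceq C$ in every scenario;
2) *attainable in real time* if some causal policy does.

*Definition 3:* Slots $s,t$ are *comparable* if $\bar r_n(s)\ge\bar r_n(t)$ for all $n$, or $\bar r_n(s)\le\bar r_n(t)$ for all $n$. A *chain* is a set of pairwise comparable slots. The *width* $\kappa$ of the fleet is the least number of chains that partition $\mathcal T$. A budget set is *aligned* if every member of $\mathcal L$ is a chain.

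*Remark 1:* If $\kappa=1$, every budget set is aligned. For standard EVs, $\kappa=1$ whenever the windows are nested. This includes every fleet that is plugged in at slot 1, whatever its deadlines, rates and requests. If all windows share a slot, as in overnight charging, then $\kappa\le2$, because the limits rise up to that slot and fall after it. For any standard fleet, $\kappa$ is at most the number of distinct plug-in times.

## III. OPTIMAL CHARGING POLICIES

Fix $C$ and write $Y_z:=C-D_z$. We begin with the classical condition for a single scenario [15].

*Property 1:* For $Y\in\mathbb R^T$, some $r\in\mathcal F$ has $\sum_nr_n\preceq Y$ if and only if
$$R(J)\le\sum_{t\in\mathcal T}\min\{Y(t),\bar r_J(t)\}\quad\text{for all }J\subseteq\mathcal N. \tag{1}$$
An equivalent condition is
$$g(S):=\sum_n\big(R_n-\bar r_n(\mathcal T\setminus S)\big)^+\le Y(S)\quad\text{for all }S\subseteq\mathcal T. \tag{2}$$

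*Proof:* Both conditions say that $R(J)\le Y(S)+\bar r_J(\mathcal T\setminus S)$ for all $J$ and $S$. These inequalities are clearly necessary, and $J=\emptyset$ gives $Y\succeq0$. Join a source to EV $n$ with capacity $R_n$, EV $n$ to slot $t$ with capacity $\bar r_n(t)$, and slot $t$ to a sink with capacity $Y(t)$. The inequalities say that every cut has capacity at least $R(\mathcal N)$, so a maximum flow gives $r$. ∎

Note that every feasible profile draws at least $g(S)$ during $S$.

For an observed history $z(1),\dots,z(t)$, let $Z^t$ be the set of scenarios in $Z$ that agree with it. Define
$$\varphi_t(J):=\min_{z\in Z^t}\ \sum_{s\in\mathcal T_t}\min\{Y_z(s),\bar r_J(s)\}. \tag{3}$$
This is the energy that can still be delivered to the group $J$ in the scenario that is worst for that group. It is nondecreasing in $J$, and $\varphi_T=0$.

Different groups have different worst scenarios, and a minimum of submodular functions is generally not submodular. We overcome this by exchanging small pieces of two scenarios. The first lemma is a form of the known strong base orderability of laminar matroids (see [17]).

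*Lemma 1:* Let $z,z'$ belong to a budget set $Z$. Then $\mathcal T$ can be partitioned into blocks, each a single slot or a pair contained in a member of $\mathcal L$, such that every vector that agrees on each block with $z$ or with $z'$ belongs to $Z$.

*Proof:* Call slot $t$ positive if $z'(t)>z(t)$ and negative if $z'(t)<z(t)$. Process the members of $\mathcal L$ in order of increasing size. Within each, pair unpaired positive slots with unpaired negative slots for as long as possible. Slots that are never paired become single blocks.

Consider the moment when $I\in\mathcal L$ has been processed. By laminarity, every pair formed so far is inside $I$ or disjoint from it. The positive or negative slots of $I$ that remain unpaired all have the same sign, and there are $|z'(I)-z(I)|$ of them. Switching a pair inside $I$ from $z$ to $z'$ does not change the sum over $I$. Hence, after any collection of blocks is switched, this sum lies between $z(I)$ and $z'(I)$, and so in $[a_I,b_I]$. ∎

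*Lemma 2:* If $Z$ is aligned, then for every $C$, every history and all $J,J'\subseteq\mathcal N$,
$$\varphi_t(J\cup J')+\varphi_t(J\cap J')\le\varphi_t(J)+\varphi_t(J').$$

*Proof:* Let $z,z'\in Z^t$ attain (3) for $J,J'$ respectively, and take the blocks constructed in Lemma 1. The two scenarios agree up to slot $t$, so all pairs lie in $\mathcal T_t$. For a block $P\subseteq\mathcal T_t$ and $K\subseteq\mathcal N$, put
$$f_P(K):=\min_{\zeta\in\{z,z'\}}\sum_{s\in P}\min\{Y_\zeta(s),\bar r_K(s)\}=\min_{S\subseteq P}\{c_S+\bar r_K(S)\},$$
where $c_S:=\min\{Y_z(P\setminus S),Y_{z'}(P\setminus S)\}$.

The vectors $(\bar r_n(S))_{n\in\mathcal N}$, $S\subseteq P$, are totally ordered by $\preceq$. This is clear for a single slot. The slots of a pair are comparable by alignment, so they can be named $s,s'$ such that, for all $n$,
$$0\le\bar r_n(s)\le\bar r_n(s')\le\bar r_n(s)+\bar r_n(s').$$

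Let $S,S'$ attain $f_P(J),f_P(J')$. By symmetry, assume $\bar r_n(S)\ge\bar r_n(S')$ for all $n$. Then
$$\begin{aligned}
f_P(J\cup J')+f_P(J\cap J')&\le c_{S'}+\bar r_{J\cup J'}(S')+c_S+\bar r_{J\cap J'}(S)\\
&=f_P(J)+f_P(J')+\bar r_{J\setminus J'}(S')-\bar r_{J\setminus J'}(S)\\
&\le f_P(J)+f_P(J').
\end{aligned}$$
The sum $f:=\sum_{P\subseteq\mathcal T_t}f_P$ therefore satisfies the same inequality.

Now $f$ is the minimum in (3) restricted to the blockwise mixtures of $z$ and $z'$. These belong to $Z^t$ by Lemma 1, so $\varphi_t\le f$. They include $z$ and $z'$, so $f(J)=\varphi_t(J)$ and $f(J')=\varphi_t(J')$. The claim follows. ∎

Call a vector $y\succeq0$ of remaining requests *safe after slot $t$* if $y(J)\le\varphi_t(J)$ for all $J$. By Property 1, this means only that each remaining scenario can be served separately. The next lemma shows that safety can nevertheless be preserved causally.

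*Lemma 3:* Let $Z$ be aligned, and let $E$ be safe after slot $t-1$. For each possible value of $z(t)$, there are rates $0\le r_n(t)\le\bar r_n(t)$ with $\sum_nr_n(t)\le Y_z(t)$ such that $(E_n-r_n(t))_n$ is safe after slot $t$.

*Proof:* Safety for $J=\emptyset$ shows that all remaining headrooms are nonnegative, so $\varphi_t(\emptyset)=0$. Since $Z^t\subseteq Z^{t-1}$,
$$E(J)\le\varphi_{t-1}(J)\le\min\{Y_z(t),\bar r_J(t)\}+\varphi_t(J). \tag{4}$$

Start from $y_n:=(E_n-\bar r_n(t))^+$. For any $J$, let $J_+:=\{n\in J:y_n>0\}$. By (4),
$$y(J)=E(J_+)-\bar r_{J_+}(t)\le\varphi_t(J_+)\le\varphi_t(J),$$
so $y$ is safe after slot $t$.

Visit each EV once, in any order, and raise $y_n$ as far as safety and the bound $y_n\le E_n$ allow. Call $J$ tight if $y(J)=\varphi_t(J)$. A tight set stays tight during this process. At the end, each $n$ therefore has $y_n=E_n$ or belongs to a tight set.

If $J,J'$ are tight, Lemma 2 gives
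$$y(J\cup J')+y(J\cap J')\ge\varphi_t(J\cup J')+\varphi_t(J\cap J'),$$
and safety forces $J\cup J'$ to be tight. Thus the union $J^*$ of all tight sets is tight.

Set $r_n(t):=E_n-y_n\in[0,\bar r_n(t)]$. These rates vanish outside $J^*$, so (4) gives
$$\sum_nr_n(t)=E(J^*)-\varphi_t(J^*)\le Y_z(t).\qquad∎$$

Fractional errors are handled by systematic sampling [18], which is a causal operation.

*Lemma 4:* Suppose the members of $\mathcal L$ are intervals. Every policy on $Z$ extends to $\bar Z$ so that each resulting total demand is a convex combination of total demands arising on $Z$. The extension of a causal policy is causal.

*Proof:* For $z\in\bar Z$ and $\alpha\in[0,1)$, let $e(t):=z(1)+\dots+z(t)$ and
$$z^\alpha(t):=\lfloor e(t)+\alpha\rfloor-\lfloor e(t-1)+\alpha\rfloor.$$
On every interval $I$, the sum $z^\alpha(I)$ is $\lfloor z(I)\rfloor$ or $\lceil z(I)\rceil$. Hence $z^\alpha\in Z$. Also $\int_0^1z^\alpha\,d\alpha=z$.

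Assign to $z$ the average over $\alpha$ of the profiles assigned to $z^\alpha$. It lies in the convex set $\mathcal F$, and its total demand is the average of theirs. Causality is preserved because $z^\alpha(1),\dots,z^\alpha(t)$ depend only on $\alpha$ and $z(1),\dots,z(t)$. ∎

***Theorem 1:*** *Let $Z$ be an aligned budget set, for example any budget set when $\kappa=1$. The following are equivalent:*

1) *$C$ is attainable with foresight on $Z$;*
2) *$R(J)\le\varphi_0(J)$ for all $J\subseteq\mathcal N$;*
3) *$C$ is attainable in real time on $Z$.*

*If the members of $\mathcal L$ are intervals, these are also equivalent to attainability in real time on $\bar Z$.*

*Proof:* Property 1 shows that 1) implies 2), and 3) clearly implies 1). Under 2), the vector $R$ is safe after slot 0. Apply Lemma 3 in each slot. This policy is causal and respects $C$. Since $\varphi_T=0$, every request is met. The last assertion follows from Lemma 4. ∎

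For an arbitrary fleet, a budget may couple incomparable slots. Foresight then has value, and the next theorem gives its exact worst case.

***Theorem 2:*** *Consider a fleet of width $\kappa$ and integers $\Gamma\ge1$, $\Gamma'\ge0$. Put*
$$\lambda:=\min\Big\{1,\frac{\Gamma'}{\kappa\Gamma}\Big\}.$$
*If $C$ is attainable with foresight on $Z_{\Gamma'}$ with error sizes $\delta$, then it is attainable in real time on $\bar Z_\Gamma$ with error sizes $\lambda\delta$.*

*For every $\kappa,\Gamma,\Gamma'$, the statement fails for any larger $\lambda$, even for standard EVs and constant $C$. For $\kappa=2$, it fails even if all windows share a slot.*

*Proof:* Partition $\mathcal T$ into chains $K_1,\dots,K_\kappa$, and let
$$Z^*:=\{z\in\{0,1\}^T:z(K_i)\le\Gamma\text{ for all }i\}. \tag{5}$$
This set is aligned, and $Z_\Gamma\subseteq Z^*\subseteq Z_{\kappa\Gamma}$.

By Lemma 4, $C$ is attainable with foresight on $\bar Z_{\Gamma'}$. That set contains $\lambda z$ for every $z\in Z^*$. Thus, with error sizes $\lambda\delta$, the capacity $C$ is attainable with foresight on $Z^*$, and Theorem 1 gives a causal policy. Restrict it to $Z_\Gamma$, and extend it to $\bar Z_\Gamma$ by Lemma 4.

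The matching examples are in the appendix. ∎

*Corollary 1:* Suppose the EVs are standard and their windows share a slot. A causal policy can withstand $\Gamma$ errors whenever a clairvoyant one can withstand $2\Gamma$ errors of the same size, or $\Gamma$ errors of twice the size. Neither factor 2 can be reduced.

We now turn from a given capacity to the shape of the total demand. The energy above level $\theta$, and its clairvoyant worst case, are
$$L_\theta(x):=\sum_t(x(t)-\theta)^+,\qquad H_Z(\theta):=\max_{z\in Z}\min_{r\in\mathcal F}L_\theta(x).$$
For $k=0,\dots,T$, define
$$v(k):=\max\{D_z(S)+g(S):z\in Z,\ |S|=k\}.$$
Let $\hat v$ be the least concave majorant of $v$ on $\{0,\dots,T\}$, so that $\hat v(0)=0$. Its increments $\pi_k:=\hat v(k)-\hat v(k-1)$ satisfy $\pi_1\ge\dots\ge\pi_T$.

***Theorem 3:*** *Let $Z$ be aligned. There is one causal policy with both of the following properties.*

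1) *For every $\theta\in\mathbb R$,*
$$\max_{z\in Z}L_\theta(x)=H_Z(\theta)=\sum_k(\pi_k-\theta)^+.$$
*In particular, its worst-case peak is $\pi_1$, which no policy improves even with foresight.*
2) *For every $z\in Z$ and every nondecreasing convex $U$, we have $\sum_tU(x(t))\le\sum_kU(\pi_k)$.*

*If the members of $\mathcal L$ are intervals, the same bounds hold on $\bar Z$.*

*Proof:* If $(z,S)$ attains $v(k)$, then every feasible profile has $L_\theta(x)\ge x(S)-k\theta\ge v(k)-k\theta$ in scenario $z$. Hence
$$H_Z(\theta)\ge\max_k\{v(k)-k\theta\}=\max_k\{\hat v(k)-k\theta\}=\sum_k(\pi_k-\theta)^+. \tag{6}$$

To attain all these bounds together, we encode them in one capacity constraint. For $m=1,\dots,T-1$, add a fictitious EV with rate limit $c_m:=\pi_m-\pi_{m+1}$ in every slot and request $(T-m)c_m$. Constant limits do not affect comparability, so $Z$ remains aligned. For $|S|=k$, the fictitious EVs add to $g(S)$ the amount
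$$\sum_mc_m(k-m)^+=k\pi_1-\hat v(k). \tag{7}$$

Since $g(S)\le\hat v(k)-D_z(S)$, the enlarged fleet satisfies (2) for the constant capacity $\pi_1$ in every scenario. Theorem 1 gives a causal policy that respects this capacity. The fictitious EVs draw at least (7) during $S$. The total demand $x$ without them therefore satisfies
$$x(S)\le\hat v(|S|)\quad\text{for all }S\subseteq\mathcal T. \tag{8}$$

As $L_\theta(x)=\max_S\{x(S)-\theta|S|\}$, inequalities (6) and (8) prove 1). Inequality (8) says that, for each $k$, the $k$ largest entries of $x$ sum to at most those of $\pi$. The Tomić–Weyl theorem [19] states that this implies 2). Finally, (8) survives the averaging in Lemma 4. ∎

*Corollary 2:* Every fleet of width $\kappa$ has a causal policy with $L_\theta(x)\le H_{Z_{\kappa\Gamma}}(\theta)$ for all $z\in\bar Z_\Gamma$ and all $\theta$. The budget $\kappa\Gamma$ cannot be replaced by $\kappa\Gamma-1$.

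*Proof:* Apply Theorem 3 to the set (5), restrict the policy to $Z_\Gamma$, and use Lemma 4. For sharpness, take the example of Theorem 2 with $\Gamma'=\kappa\Gamma-1$, and let $\theta$ be its constant capacity. ∎

*Remark 2:* Suppose $Z$ has one element. For any feasible total demand, the sum of its $k$ largest entries is concave in $k$ and at least $v(k)$, hence at least $\hat v(k)$. The profile in (8) is thus majorized by all the others. This recovers the cost independence of [1, Theorem 2], which is also a known property of polymatroid bases [20].

*Remark 3:* Replacing $r_n$ by $\bar r_n-r_n$, $z$ by $1-z$ and $x$ by $-x$ gives a causal policy that attains the clairvoyant worst case of every unfilled valley $\sum_t(\theta-x(t))^+$. If $D_z(\mathcal T)$ does not depend on $z$, this cost differs from $L_\theta$ by a constant. One policy is then minimax-optimal for both peaks and valleys.

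## IV. REAL-TIME ALGORITHMS

Both algorithms take an aligned budget set and a capacity that is attainable with foresight. They maintain the remaining requests $E$, initially $R$. To implement Theorem 3, the utility uses the capacity $\pi_1$ and simulates the fictitious EVs.

### A. Sequential Algorithm

**Algorithm B1:** In each slot $t$:

1) Observe $z(t)$, and set $y_n:=(E_n-\bar r_n(t))^+$ for all $n$.
2) Visit the EVs one at a time, in any order. For EV $n$, set
$$y_n\leftarrow\min\Big\{E_n,\ y_n+\min_{J\ni n}\big(\varphi_t(J)-y(J)\big)\Big\}.$$
3) Charge at the rates $E_n-y_n$, and set $E\leftarrow y$.

This is the construction in Lemma 3. Lowering a safe vector, while keeping it nonnegative, preserves safety. Headroom that remains unused may therefore be distributed by any rule that respects the rate limits and remaining requests.

***Theorem 4:*** *For rational data, condition 2) of Theorem 1 can be tested, $\pi$ can be computed, and the policies of Theorems 1–3 can be executed, all in polynomial time.*

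*Proof:* For fixed $J$, the objective in (3) is separable in the binary vector $z$. It can be minimized by dynamic programming over the tree of $\mathcal L$, with the count $z(I)$ as the state. By Lemma 2, the test and step 2) minimize submodular functions, which takes polynomial time [17].

The right side of (6) equals $\max_J\{R(J)-\varphi_0(J)\}$ for the constant capacity $\theta$. One submodular minimization thus gives $H_Z(\theta)$, a maximizing set $S$, and a supporting line of slope $-|S|$. Start with the lines $0$ and $v(T)-T\theta$, and repeatedly evaluate $H_Z$ where two adjacent known lines meet. Each evaluation confirms a breakpoint or finds a new integer slope in $[-T,0]$. So $O(T)$ evaluations determine $H_Z$, and hence $\pi$.

A minimum chain partition is found by bipartite matching [17]. The average in Lemma 4 involves at most $t+1$ distinct histories in slot $t$. ∎

### B. One-Round Decentralized Algorithm

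Algorithm B1 uses the data of individual EVs. We can avoid this when the EVs are standard with windows $\{1,\dots,d_n\}$ and every member of $\mathcal L$ has the form $\{1,\dots,t\}$. We assume both in this subsection. For $S\subseteq\mathcal T_t$, let $k_S(d)$ be the number of slots of $S$ up to and including $d$.

**Algorithm B2:** In each slot $t$:

1) Each EV with $d_n\ge t$ computes, for $1\le j\le T$, the length $\ell_n(j)$ of
$$[(E_n-w_n)^+,E_n]\cap[(j-1)w_n,jw_n].$$
The utility receives only the following sums, for $t\le d\le T$ and $0\le k\le T$:
$$\Lambda(d,j):=\sum_{n:d_n=d}\ell_n(j),\qquad Q(d,k):=\sum_{n:d_n=d}(E_n-kw_n)^+.$$
2) The utility observes $z(t)$. It minimizes $\sum_{d,j}u(d,j)$ subject to $0\preceq u\preceq\Lambda$ and, for all $z\in Z^t$ and $S\subseteq\mathcal T_t$,
$$\sum_{d=t}^T\Big(Q(d,k_S(d))-\sum_{j>k_S(d)}u(d,j)\Big)\le Y_z(\mathcal T_t\setminus S). \tag{9}$$
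3) The utility broadcasts $p(d,j):=u(d,j)/\Lambda(d,j)$, with $0/0:=0$.
4) EV $n$ charges at the rate $r_n(t):=\sum_jp(d_n,j)\ell_n(j)$ and updates $E_n$.

***Theorem 5:*** *Under the assumptions of this subsection, if $C$ is attainable with foresight on $Z$, then Algorithm B2 attains it in real time. Step 2) can be written as a linear program with $O(T^3)$ variables and constraints, independently of $N$.*

*Proof:* Assume that $E$ is safe after slot $t-1$. Then $E_n\le Tw_n$, and $E_n=0$ if $d_n<t$. As in (2), a vector $y\succeq0$ is safe after slot $t$ exactly when
$$\sum_n\big(y_n-w_nk_S(d_n)\big)^+\le Y_z(\mathcal T_t\setminus S)\quad\text{for all }z\in Z^t,\ S\subseteq\mathcal T_t. \tag{10}$$

Let $y$ be the vector constructed in Lemma 3. Define $u(d,j)$ as the total length of $[y_n,E_n]\cap[(j-1)w_n,jw_n]$ over the EVs with deadline $d$. Then $0\preceq u\preceq\Lambda$, the left sides of (9) and (10) coincide, and $\sum u=\sum_n(E_n-y_n)$. So the program is feasible, and its value is at most the current headroom.

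Now take its optimal solution. The rates in step 4) sum to the optimal value and satisfy $0\le r_n(t)\le\min\{w_n,E_n\}$. The quantity $\sum_{j>k}p(d_n,j)\ell_n(j)$ is at most $r_n(t)$ and at most $(E_n-kw_n)^+$. Therefore
$$(E_n-r_n(t)-kw_n)^+\le(E_n-kw_n)^+-\sum_{j>k}p(d_n,j)\ell_n(j).$$
Set $k=k_S(d_n)$, sum over $n$, and apply (9). This gives (10) for the new remaining requests. Induction on $t$ proves the first assertion.

The pairs $(S,z)$ correspond to paths in an acyclic graph with nodes $(d,k,e)$, where $k=k_S(d)$ and $e=z(1)+\dots+z(d)$ obeys the budgets. The graph has $O(T^3)$ nodes and arcs. The left side of (9) minus its right side is a path length, with arc lengths affine in $u$. Requiring all complete paths to have nonpositive length takes one potential per node and one inequality per arc. ∎

The values $v(k)$ are longest-path lengths in the same graph, built from the initial table $Q$. The utility can therefore also compute $\pi$ from aggregated data.

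## V. CASE STUDIES

We examine three instances that can be solved by hand. Each has $\kappa=1$.

*Comparison with re-planning:* Take one EV with rate limit 1 and request $T-1$, and let $\hat D\equiv0$, $\delta\equiv1$, $\Gamma=1$. Re-solving the problem of [1] in each slot, with the forecast used for future slots, gives the rate $1-1/T$ until an error occurs. An error in the last slot then causes a peak of $2-1/T$. Here $v(k)=k$, so Theorem 3 guarantees a peak of 1.

*The form of the budget matters:* Take two EVs with unit rate limits. EV 1 needs one unit in slots 1–2, and EV 2 needs two units in slots 1–4. Let $C-\hat D=(1,2,1,1)$ and $\delta=(0,2,1,1)$. Bound the unnormalized error by $\sum_t\delta(t)z(t)\le2$, with binary $z$.

The minimal headroom profiles are $(1,0,1,1)$ and $(1,2,0,0)$, and each can be served. The first requires giving slot 1 to EV 1, and the second requires giving it to EV 2. This is the kind of obstruction found in [6]. Thus Theorem 1 does not extend to budgets on unnormalized errors.

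*Quadratic cost:* Take one EV with rate limit 8 and request 8. Let $\hat D=(0,9,0)$, $\delta=(0,2,4)$, $\Gamma=1$ and $U(x)=x^2$. With an error in slot 2, the unique optimal profile is $(4,0,4)$. With an error in slot 3, it is $(6,0,2)$. Both cost 153, which is the clairvoyant worst case.

These scenarios agree in slot 1, so every causal policy costs more than 153 in one of them. The equality in Theorem 3 therefore cannot be extended from the costs $L_\theta$ to all convex costs.

## VI. EXTENSIONS

### A. Tracking an Uncertain Profile

Suppose an aggregator must draw exactly $G(t)-\delta z(t)$ in slot $t$. Here $\delta>0$ is constant, $z(t)\in[0,1]$, and the cumulative sums of $z$ obey integer bounds. Suppose these bounds fix $z(\mathcal T)$, with $G(\mathcal T)-\delta z(\mathcal T)=R(\mathcal N)$. This is a storage contract with a constant power range and energy limits on a grid of step $\delta$.

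Treat the requested profile as the headroom. Its total equals the total request, so a feasible profile that stays below it must equal it. By Theorem 1, a fleet of width 1 can follow every such signal in real time if and only if it can follow each one offline.

### B. Online Arrivals

Suppose standard EVs become known only when they plug in, as in [1, Section VI-B], and the utility may refuse a request. When an EV arrives before slot $t+1$, all known EVs are plugged in, so the width on $\mathcal T_t$ is 1. The restriction of $Z^t$ to $\mathcal T_t$ is again a budget set.

By Theorem 1, service can be guaranteed to the newcomer and all accepted EVs if and only if their remaining requests are safe after slot $t$. This is an exact polynomial-time admission test for any arrival sequence. It gives no guarantee on how many future requests will be accepted.

### C. On/Off Charging

Suppose all chargers are either off or on at one common rate, normalized to 1, and all requests are integers. Round each headroom down. There are still at most two headroom values per slot, so the model of Section II applies. The functions $\varphi_t$ are now integer-valued, and Algorithm B1 returns integer rates. Hence foresight and real-time attainability also coincide for on/off charging on every aligned binary budget set.

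## VII. CONCLUSIONS

For a known fleet under budgeted forecast errors, the worst-case price of causality over fleets of width $\kappa$ is exactly $\kappa$. For standard EVs, it is 1 when the fleet is plugged in and at most 2 when the windows share a slot. When the budgets are aligned, checking scenarios separately is an exact test of real-time feasibility, and one efficiently computable policy is minimax-optimal for the energy above every level. Exact minimax policies for the quadratic cost, and for unknown arrivals that cannot be refused, are not obtained here.

## APPENDIX

*Proof of sharpness in Theorem 2:* Fix a positive integer $m$, and let $C\equiv m$. The horizon has $\kappa$ consecutive periods. Each consists of $\Gamma m$ early slots followed by $\Gamma$ late slots.

- In early slots, $\hat D=m-1$ and $\delta=0$, so the headroom is 1.
- In late slots, $\hat D=0$ and $\delta=m$.
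- For $1\le i\le\kappa$, EV $i$ has period $i$ as its window, rate limit $m$, and request $\Gamma m$.
- EV 0 is present throughout, with rate limit 1 and request $R_0=(\kappa\Gamma-\Gamma')^+m$.

Each period is a chain, and slots in different periods are incomparable. The width is therefore $\kappa$.

Let $z\in Z_{\Gamma'}$ have $a_i$ errors in the late slots of period $i$. With foresight, EV $i$ uses the other $\Gamma-a_i$ late slots and $a_im$ early slots. This leaves $(\kappa\Gamma-\sum_ia_i)m\ge R_0$ early slots for EV 0. So $C$ is attainable with foresight.

Suppose a causal policy attains $C$ on $Z_\Gamma$ with error sizes $\lambda'\delta$. Then $\lambda'\le1$, since otherwise the base demand alone can exceed $C$. This settles the case $\Gamma'\ge\kappa\Gamma$.

For $\Gamma'<\kappa\Gamma$, run the policy on $z=0$. At the end of the early slots of period $i$, it is still possible that all $\Gamma$ late slots of that period have errors. They would then supply only $\Gamma m(1-\lambda')$. Hence EV $i$ must have received at least $\lambda'\Gamma m$ in the early slots.

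In each period, EV 0 thus receives at most $\Gamma m(1-\lambda')$ in the early slots and at most $\Gamma$ in the late slots. Consequently
$$(\kappa\Gamma-\Gamma')m\le\kappa\Gamma m(1-\lambda')+\kappa\Gamma,$$
which gives
$$\lambda'\le\frac{\Gamma'}{\kappa\Gamma}+\frac1m.$$
Taking $m$ large excludes any given $\lambda'>\lambda$.

For $\kappa=2$, insert between the two periods a slot with $\hat D=m$ and $\delta=0$, and add it to all three windows. The width remains 2 and the new slot has no headroom, so the argument is unchanged. ∎

## REFERENCES

[1] L. Gan, U. Topcu and S. Low, "Optimal decentralized protocols for electric vehicle charging," manuscript; see also *IEEE Trans. Power Systems*, vol. 28, 2013.

[2] L. Gan, A. Wierman, U. Topcu, N. Chen and S. H. Low, "Real-time deferrable load control: handling the uncertainties of renewable generation," in *Proc. ACM e-Energy*, 2013.

[3] W. Tang, S. Bi and Y. J. Zhang, "Online coordinated charging decision algorithm for electric vehicles without future information," arXiv:1310.3580.

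[4] L. Winschermann, M. E. T. Gerards, A. Antoniadis, G. Hoogsteen and J. Hurink, "Relating electric vehicle charging to speed scaling with job-specific speed limits," arXiv:2309.06174.

[5] N. Chen, C. Kurniawan, Y. Nakahira, L. Chen and S. H. Low, "Smoothed least-laxity-first algorithm for EV charging," arXiv:2102.08610.

[6] A. Subramanian, M. Garcia, A. Domínguez-García, D. Callaway, K. Poolla and P. Varaiya, "Real-time scheduling of deferrable electric loads," in *Proc. American Control Conference*, 2012.

[7] M. L. Dertouzos and A. K. Mok, "Multiprocessor on-line scheduling of hard-real-time tasks," *IEEE Trans. Software Engineering*, vol. 15, 1989.

[8] A. Nayyar, J. Taylor, A. Subramanian, K. Poolla and P. Varaiya, "Aggregate flexibility of a collection of loads," in *Proc. IEEE Conference on Decision and Control*, 2013.

[9] A. Nayyar, M. Negrete-Pincetic, K. Poolla and P. Varaiya, "Duration-differentiated energy services with a continuum of loads," *IEEE Trans. Control of Network Systems*, vol. 3, 2016.

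[10] J.-Y. Le Boudec and D.-C. Tomozei, "Worst-case optimal battery filling policies with constrained adjustable service," *IEEE Trans. Automatic Control*, vol. 60, 2015.

[11] D. Madjidian, M. Roozbehani and M. A. Dahleh, "Emulating batteries with deferrable energy demand: fundamental trade-offs and scheduling policies," arXiv:1611.03765.

[12] S. Li, A. Shetty, K. Poolla and P. Varaiya, "Optimal resource procurement and the price of causality," *IEEE Trans. Automatic Control*, vol. 66, 2021.

[13] Á. Lorca, X. A. Sun, E. Litvinov and T. Zheng, "Multistage adaptive robust optimization for the unit commitment problem," *Operations Research*, vol. 64, 2016.

[14] D. Bertsimas and M. Sim, "The price of robustness," *Operations Research*, vol. 52, 2004.

[15] W. A. Horn, "Some simple scheduling algorithms," *Naval Research Logistics Quarterly*, vol. 21, 1974.

[16] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

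[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[18] W. G. Madow, "On the theory of systematic sampling, II," *Annals of Mathematical Statistics*, vol. 20, 1949.

[19] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[20] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.
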